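# Hollow Envelopes: Islands and Gaps in the Rashomon Set of a Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified scaling law fitting returns a cover of the nearly optimal fits, together with the interval between their lowest and highest forecasts. The certificate concerns only the endpoints of this interval. We determine how far the loss threshold must be raised before its interior is attained as well. We use the standard log-residual Huber objective, with nonnegative coefficients and exponents in $[0,2]$.

For the three-parameter law, doubling the threshold always suffices, and no smaller factor does. A factor of $1.65$ already fails on a ladder with repeated runs spanning fewer than four orders of magnitude. After raising the threshold by a factor $1+\rho<2$, the near-minimizers can remain split into $\lceil 1/\rho\rceil$ pieces. We prove a matching $O(1/\rho)$ bound on geometric ladders, for fits that vary by a bounded factor across the ladder.

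For the five-parameter Chinchilla law, no constant factor suffices. For fits whose predictions are within a bounded multiple of their irreducible losses, the worst-case factor has order $1/\gamma$, where $1-\gamma$ is the maximal correlation between model size and token count on the ladder.

## 1 Introduction

Neural scaling laws are fitted to a ladder of small training runs and then used to forecast the loss of larger ones (Kaplan et al., 2020; Hoffmann et al., 2022). Mlodozeniec and Frei (2026) showed that this procedure exhibits a Rashomon effect (Breiman, 2001): fits of almost equal quality can extrapolate very differently. They gave branch-and-bound algorithms that cover the set of near-minimizers and certify its extreme forecasts. They left open the geometry of this set and its dependence on the ladder.

This geometry limits what any certificate can say, in two ways. First, an envelope is naturally read as a range of forecasts that the data support. If the set of near-minimizers is disconnected, some values in the envelope may be attained only by poor fits. Second, any cover must have at least as many pieces as the set has well-separated components, however the pieces are represented.

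Certified algorithms allow some slack in the loss threshold, and slack can merge components. In this work, we ask how much slack is needed. Our contributions are as follows.

1. **The exact slack for the three-parameter law.** On every dataset, each value in the envelope at threshold $\tau$ is the forecast of a fit with loss at most $2\tau$. The factor $2$ cannot be lowered, even when $\tau$ is arbitrarily close to the optimal loss.
2. **The number of components.** With relative slack $\rho<1$, the near-minimizers can occupy $\lceil1/\rho\rceil$ components. On geometric ladders, for fits that vary by a bounded factor, there are at most $O(1/\rho)$, regardless of the number of runs and the noise level.
3. **The role of the ladder for the five-parameter law.** For fits whose predictions are within a bounded multiple of their irreducible losses, a factor $O(1/\gamma)$ suffices, where $1-\gamma$ is the maximal correlation of the two inputs. Ladders confined to a narrow band of token-per-parameter ratios attain this order, at a target outside the band.

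## 2 Background

### 2.1 The Fitting Problem

**Parametric form.** We study $L(x;\theta)=E+Ax^{-\alpha}$ and $L(N,D;\theta)=E+A_1N^{-\alpha_1}+A_2D^{-\alpha_2}$. The domain $\Theta$ consists of all parameters with nonnegative $E,A,A_i$ and with exponents in the customary range $[0,2]$.

**Fitting loss.** Given runs $(x^{(n)},y^{(n)})$ with positive entries, let
$$L_{\rm fit}(\theta)=\frac1{N_{\rm obs}}\sum_n\ell\big(\log L(x^{(n)};\theta)-\log y^{(n)}\big),\qquad L^\star=\min_\Theta L_{\rm fit}.$$
Here $\ell(z)=z^2/2$ for $|z|\le\delta$ and $\ell(z)=\delta(|z|-\delta/2)$ otherwise, with $\delta=10^{-3}$. The zero law has infinite loss. Runs may be repeated, which amounts to giving them rational weights.

The function $\ell$ is convex. Its square root $\psi=\sqrt\ell$ is even, and is concave and increasing on $[0,\infty)$. Hence
$$\psi(z+z')\le\psi(z)+\psi(z'),\qquad K\ell(z)\le\ell(Kz)\le K^2\ell(z)\quad(K\ge1).\tag{1}$$

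**Sublevel sets.** For $\tau\ge L^\star$, let $\mathcal R_\tau=\{\theta\in\Theta:L_{\rm fit}(\theta)\le\tau\}$. This set is compact. For a target $x^*$, its set of forecasts is $\mathcal F_\tau=\{L(x^*;\theta):\theta\in\mathcal R_\tau\}$, and its **envelope** is $[\min\mathcal F_\tau,\max\mathcal F_\tau]$.

### 2.2 Certified Covers and Envelopes

Write $\mathcal S_\epsilon=\mathcal R_{L^\star+\epsilon}$. Theorem 1 of Mlodozeniec and Frei (2026) provides a cover $\mathcal C$ with $\mathcal S_{\epsilon/2}\subseteq\mathcal C\subseteq\mathcal S_\epsilon$. For any $\eta>0$, it also provides an interval that contains the envelope of $\mathcal S_\epsilon$ and lies in the envelope of $\mathcal S_{\epsilon+\eta}$.

Those guarantees are relative to a compact search box. Our lower bounds hold on any subdomain of $\Theta$ that contains the fits we exhibit. Our upper bounds apply to a box whenever it contains the sublevel sets involved.

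## 3 Hollow Envelopes: Islands and Gaps

Fix a threshold $\tau$ and a relative slack $\rho>0$.

- An **island** is a connected component of $\mathcal R_{(1+\rho)\tau}$ that meets $\mathcal R_\tau$.
- A **gap** is a connected component of $[\min\mathcal F_\tau,\max\mathcal F_\tau]\setminus\mathcal F_{(1+\rho)\tau}$.

The forecasts of an island form an interval, so there are fewer gaps than islands.

**Gaps occur on short ladders.** Index scales by $x=2^nx_0$ and put $r=2^{-\alpha}$. The laws in $\Theta$ that equal $Y$ at $n=0$ and $Y-1$ at $n=1$ are
$$L_r(n)=Y-\frac{1-r^n}{1-r},\qquad \tfrac14\le r\le1-\tfrac1Y.\tag{2}$$
We call these laws *pinned*, since repeating those two runs many times forces all good fits close to them. For $Y=100$, three of them take the following values.

| | $r=1/4$ | $r=1/2$ | $r=9/10$ |
|---|---|---|---|
| $L_r(-2)$ | $120$ | $106$ | $102.346$ |
| $L_r(11)$ | $98.667$ | $98.001$ | $93.138$ |

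Suppose that we observe $L_{1/4}(-2)$ and $L_{9/10}(11)$. Each outer law then misses one run. Weight these runs so that both outer laws have total loss $1$. The middle law misses both runs, and its loss is
$$\frac{\ell(0.12405\ldots)}{\ell(0.15913\ldots)}+\frac{\ell(0.05089\ldots)}{\ell(0.05766\ldots)}>0.778+0.881>1.65.\tag{3}$$
Beyond the ladder, the forecast is strictly monotone in $r$. An intermediate forecast therefore costs over $65\%$ more loss than the forecasts on either side of it.

## 4 Tight Bounds on Islands and Gaps

A **geometric ladder** with ratio $b>1$ has one run at each of the scales $x_0,x_0b,\dots,x_0b^{M-1}$, where $M\ge3$.

**Theorem 1.** *Consider the three-parameter law.*

*(a) **Doubling suffices.** For every dataset and every $\tau\ge L^\star$, the set $\mathcal R_\tau$ lies in one component of $\mathcal R_{2\tau}$. In particular, there are no gaps at slack $\rho=1$, at any target.*

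*(b) **No smaller factor does.** Fix $\rho\in(0,1)$, $\xi>0$ and $X>1$. There are a dataset and a threshold $\tau\le(1+\xi)L^\star$ for which the envelope at $X$ times the largest scale has at least $\lceil1/\rho\rceil-1$ gaps. For $\rho=0.65$, a gap occurs with four distinct scales spanning a factor of $2^{13}<10^4$.*

*(c) **The number of islands.** Fix $b>1$ and $\rho\in(0,1)$, and consider geometric ladders with ratio $b$. If every fit in $\mathcal R_\tau$ varies by a factor of at most $\Lambda$ across the ladder, there are at most $C(b,\Lambda)/\rho$ islands. Conversely, for every $\xi>0$, there is such an instance with $\Lambda=2$, $\tau\le(1+\xi)L^\star$ and at least $\lceil1/\rho\rceil$ islands.*

For the certificates of Section 2.2, this has two consequences.

- With $\eta=L^\star+\epsilon$, every value in the envelope of $\mathcal S_\epsilon$ is attained in $\mathcal S_{\epsilon+\eta}$. This can fail when $\eta$ is any smaller fixed multiple of $L^\star+\epsilon$.
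- At tolerance $\epsilon=\rho L^\star$, every valid cover can be forced to have $\lceil1/\rho\rceil$ components (take $\xi=\rho/2$). Under the assumptions of (c), some valid cover has $O(1/\rho)$ components: take the union of the islands at threshold $L^\star+\epsilon/2$ and slack $\rho/3$.

For the five-parameter law, let $(N,D)$ be a uniformly random run. Define the **separation** of the ladder as
$$\gamma=1-\sup_{f,g}\operatorname{Corr}\big(f(N),g(D)\big).$$
The supremum is the maximal correlation (Rényi, 1959), taken to be zero if either input is constant. A full grid has $\gamma=1$.

A **band ladder** has one run at $(N_0b^i,D_0b^j)$ for all $0\le i,j\le M$ with $|i-j|\le W$. It is a union of IsoFLOP profiles over a fixed range of token-per-parameter ratios.

**Theorem 2.** *Consider the five-parameter law.*

*(a) **Upper bound.** Suppose that $\gamma>0$. Take two fits in $\mathcal R_\tau$ with $E\ge\underline E>0$, whose predictions on the ladder are at most $\Lambda\underline E$. Then they lie in one component of $\mathcal R_{34\Lambda^2\tau/\gamma}$.*

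*(b) **Matching lower bound.** There is an absolute constant $c>0$ such that every band ladder with $b^M\ge e$ and $1\le W\le cM$ has $\gamma\ge c(W/M)^2$ and carries a dataset with the following property. There are two global minimizers, satisfying the assumption of (a) with $\Lambda=4$, and a value between their forecasts at $(N_0b^M,D_0b^{2M})$ that is attained only by fits with loss greater than $c(M/W)^2L^\star$.*

The factor in (b) is at least $c^2/\gamma$, so the dependence on $\gamma$ in (a) is optimal. We next explain the main ideas. The remaining proofs are in Appendix A.

### 4.1 Moving Between Two Fits

Both connectivity bounds rest on a betweenness property, of a kind familiar in nonlinear Chebyshev approximation (Dunham, 1969; Braess, 1986).

**Lemma 3.** *Let $L_i(x)=E_i+A_ix^{-\alpha_i}$ for $i=0,1$, with $E_i\in\mathbb R$, $A_i\ge0$ and $0\le\alpha_0\le\alpha_1$. Fix $x_0>0$. Let $\mathcal B$ be the set of $(E,A,\alpha)$ with $E\ge\min(E_0,E_1)$, $A\ge0$ and $\alpha\in[\alpha_0,\alpha_1]$ whose curve lies between $L_0(x)$ and $L_1(x)$ at every $x\ge x_0$. Then $\mathcal B$ is connected.*

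*Proof.* The set $\mathcal B$ is compact, and its slice at each $\alpha$ is convex. It suffices to show that every slice is nonempty, because a splitting of $\mathcal B$ into two compact sets would then split the interval $[\alpha_0,\alpha_1]$.

Let $\alpha_0<\alpha<\alpha_1$ and $z=(x/x_0)^{-\alpha}$. As functions of $z$, extended continuously to $[0,1]$, $L_0$ is concave, $L_1$ is convex, and both are nondecreasing. We need a nondecreasing affine function between them. Its value at $z=0$ is automatically at least $\min(E_0,E_1)$.

If $L_0\le L_1$ throughout, some line separates them. If that line decreases, the constant $L_0|_{z=1}$ also separates them.

Otherwise, $\{L_0\ge L_1\}$ is an interval $[z_1,z_2]$ with $z_1<z_2$. Let $l_i$ be the line that agrees with $L_i$ at $z_1$ and $z_2$. On the interval, $L_1\le l_1\le l_0\le L_0$. If $z_1>0$, the two curves meet at $z_1$, so $L_0\le l_0\le l_1\le L_1$ to its left. The same holds to the right of $z_2$. Thus $l_0$ is the required line. ∎

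Theorem 1(a) follows by taking $x_0$ to be the smallest scale. On each run, a fit in $\mathcal B$ has loss at most the larger of the two endpoint losses, and hence at most their sum.

### 4.2 Creating and Counting Islands

**Many islands.** Power laws with very different exponents are almost orthogonal on a long geometric ladder. If the data are a sum of $m$ of them, a fit can explain any one and leave $m-1$ units of loss. A fit with an intermediate exponent explains none and leaves $m$ units.

**Why there are not more.** The loss is convex in the logarithm of the overall scale of the law, which leaves two nonconvex coordinates. On a $K\times K$ grid in suitable coordinates, the barrier inside a cell is $O(K^{-2})$, and this gives the exponent of $1/\rho$. Two further steps make the bound independent of the noise level and of $M$. When the fitted decay is large compared with the residuals, we localize all of $\mathcal R_\tau$ to a small box. Otherwise, we charge each dyadic range of exponents to an almost orthogonal part of the data.

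**Five parameters.** On a narrow band, exchanging the two power-law terms barely changes the predictions. Moving continuously from one assignment to the other changes them substantially.

### 4.3 Limitations and Future Work

**Worst-case data.** We make no claim about how often gaps occur in published ladders. The examples in Theorem 1(b) repeat runs many times, and the examples with many islands or with a factor near $2$ need very long ladders and small relative variation in the observed losses. The quadratic rate in Theorem 2(b) uses losses that vary by $O(\delta)$. For variation of order one, the same proof gives a factor $cM/W$.

**Scope of the upper bounds.** We have not proved the $O(1/\rho)$ count for arbitrary ladders or without the bound $\Lambda$, and we have not determined its constant. Theorem 2(a) says nothing when $\gamma=0$, as happens when model sizes vary and all token counts are distinct.

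**Targets inside the band.** Whether equally deep gaps occur at targets with the ladder's own token-per-parameter ratio remains open.

## 5 Related Work

**Scaling law fitting.** Besiroglu et al. (2024) and Li et al. (2025) document the sensitivity of fitted laws to the fitting procedure. The closest work is Mlodozeniec and Frei (2026), whose covers and envelopes we study. Kricheli et al. (2026) show that ladders with little token-per-parameter diversity give ill-conditioned Gauss–Newton systems. Their analysis is local, whereas Theorem 2 bounds the barrier between distant fits.

**Nonlinear approximation.** Least-squares exponential fits have long been known to be non-unique (Varah, 1985; Braess, 1986). Lemma 3 is a version of the betweenness and monotone connectedness properties studied in uniform approximation (Dunham, 1969; Alimov and Tsar'kov, 2016), and we do not regard its idea as new. We are not aware of earlier versions of Theorem 1(b), Theorem 1(c) or Theorem 2.

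**Topology of sublevel sets.** Freeman and Bruna (2017) study the extra loss needed to connect neural networks. Our island count is a persistent Betti number, and bounding such numbers with a mesh is standard (Cohen-Steiner et al., 2010). The additional work here makes the bound relative to $\tau$ and independent of the ladder's length. Our estimate of $\gamma$ uses the path method of Diaconis and Stroock (1991).

## 6 Conclusion

A certified envelope can contain forecasts that no nearly optimal fit makes, and no improvement in the search algorithm changes this. For the three-parameter law, the worst-case cost of reaching such a forecast is exactly a doubling of the loss. For the five-parameter law, the cost is unbounded as the ladder narrows to a single token-per-parameter ratio. At tight tolerances, a faithful report of the viable forecasts may therefore need several intervals.

## References

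A. R. Alimov and I. G. Tsar'kov. Connectedness and solarity in problems of best and near-best approximation. *Russian Mathematical Surveys*, 71(1), 2016.

T. Besiroglu, E. Erdil, M. Barnett, and J. You. Chinchilla scaling: A replication attempt. arXiv:2404.10102, 2024.

D. Braess. *Nonlinear Approximation Theory*. Springer, 1986.

L. Breiman. Statistical modeling: The two cultures. *Statistical Science*, 16(3), 2001.

D. Cohen-Steiner, H. Edelsbrunner, J. Harer, and Y. Mileyko. Lipschitz functions have $L_p$-stable persistence. *Foundations of Computational Mathematics*, 10, 2010.

P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, 1(1), 1991.

C. B. Dunham. Chebyshev approximation by families with the betweenness property. *Transactions of the AMS*, 136, 1969.

C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.

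J. Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.

J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

J. S. Kricheli, A. L. Reid, S. Sarkar, V. Gandikota, and P. Shakarian. Tokens-per-parameter coverage is critical for robust LLM scaling law extrapolation. arXiv:2605.08541, 2026.

M. Li, S. Kudugunta, and L. Zettlemoyer. (Mis)Fitting: A survey of scaling laws. arXiv:2502.18969, 2025.

B. Mlodozeniec and S. Frei. Ambiguous fits: The Rashomon effect and challenges in scaling law estimation. arXiv:2610.34514, 2026.

A. Rényi. On measures of dependence. *Acta Mathematica Academiae Scientiarum Hungaricae*, 10, 1959.

J. M. Varah. On fitting exponentials by nonlinear least squares. *SIAM Journal on Scientific and Statistical Computing*, 6(1), 1985.

## Appendix A: Proofs

In A.1–A.3 we use total rather than average loss, which does not affect ratios.

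### A.1 Proof of Theorem 1(b)

**Pinning.** Give weight $K$ to each of the two runs that define (2). Let $\mathcal X\subseteq\Theta$ be a closed set containing a pinned law. As $K\to\infty$, the minimum loss over $\mathcal X$ tends to the minimum over the pinned laws in $\mathcal X$. Indeed, the minimizers stay in a compact set, and every limit point is pinned.

At a target index $n^*>1$, the forecast $L_r(n^*)$ is strictly decreasing in $r$, by strict convexity of $r^{n^*}$. We apply the preceding observation to $\Theta$ and to finitely many sets of the form $\{\text{forecast}=L_r(n^*)\}$. It then suffices to compute losses along the pinned family.

**Many gaps.** Let $m=\lceil1/\rho\rceil$, so that $m/(m-1)>1+\rho$. Take a large integer $Q$ and put $q_i=Q^{2i}$. For $1\le i\le2m-2$, add a run at $n=q_i$ with weight $2Y^2/q_i^2$. Its observed value is $Y-q_{i-1}$ for odd $i$ and $Y-q_i$ for even $i$. As the integer $Y$ tends to infinity, the loss of $L_r$ is, up to an error that vanishes uniformly in $r$,
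$$\sum_{i\text{ odd}}(\pi_i-Q^{-2})^2+\sum_{i\text{ even}}(1-\pi_i)^2,\qquad \pi_i=\frac{1-r^{q_i}}{q_i(1-r)}\in[0,1].$$

With $z=1/(1-r)$, we have $1-q_i/z\le\pi_i\le z/q_i$. So $\pi_i\le1/Q$ if $z\le Q^{2i-1}$, and $\pi_i\ge1-1/Q$ if $z\ge Q^{2i+1}$. At $z=Q^{2l+1}$, where $0\le l\le2m-2$, the loss is therefore
$$\#\{\text{odd }i\le l\}+\#\{\text{even }i>l\}+O(m/Q).$$
The main term is $m-1$ for even $l$ and $m$ for odd $l$.

For any other $z$, at most one index satisfies $Q^{2i-1}<z<Q^{2i+1}$, and the remaining indices contribute $m-1+O(m/Q)$. Hence the minimum loss is also $m-1+O(m/Q)$.

Let $\tau$ be the largest loss among the $m$ laws with even $l$. Choose $Q$, then $Y$, then $K$ large. We obtain $\tau\le(1+\xi)L^\star$, and the forecasts for odd $l$ lie in $m-1$ distinct gaps.

**Four scales.** Use the dataset of Section 3, approximating its weights by rationals, and let $v=L_{1/2}(n^*)$. Let $\tau_+$ and $\tau_-$ be the minimum losses among fits with forecast at least $v$ and at most $v$, respectively. Both are positive. By (3) and pinning, every fit with forecast $v$ has loss greater than $1.65\max(\tau_+,\tau_-)$.

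It remains to make both sides nearly optimal. Say $\tau_+\ge\tau_-$, and let $g$ attain $\tau_+$. Its forecast exceeds $v$. Add runs of weight $w$ on the curve of $g$ at all four scales. This leaves $\tau_+$ unchanged and lowers no loss. The minimum $\tau_-$ is continuous in $w$. It tends to infinity by compactness, since $g$ is the only law through these four points. Choose a rational $w\ge0$ with $\tau_+/(1+\xi)\le\tau_-\le\tau_+$, and take $\tau=\tau_+$. ∎

### A.2 Proof of the Lower Bound in Theorem 1(c)

Again let $m=\lceil1/\rho\rceil$, and now write $r=b^{-\alpha}$. The unit vectors $\phi_r=\sqrt{1-r^2}\,(r^n)_{n\ge0}$ satisfy
$$\langle\phi_{\tanh u},\phi_{\tanh v}\rangle=\operatorname{sech}(u-v).$$
Put $r_j=\tanh(jG)$ for integer and half-integer $j\ge1$. These correspond to admissible exponents for large $G$. Let $w=\sum_{j=1}^m\phi_{r_j}$. As $G\to\infty$:

- $\|w\|_2^2\to m$ and $\|w-\phi_{r_j}\|_2^2\to m-1$ for $j=1,\dots,m$;
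- $\sup_r\langle w,\phi_r\rangle\to1$;
- $\langle w,\phi_{r_{j+1/2}}\rangle\to0$ for $j=1,\dots,m-1$.

So the squared distance from $w$ to $\mathbb R\phi_r$ is at least $m-1-o(1)$ for all $r$, and is $m-o(1)$ for $r=r_{j+1/2}$.

These lower bounds persist on long finite ladders when a constant term is allowed. To see this, let $g_M(n)=e_M+A_Mr_M^n$ have bounded distance from $w$ on $\{0,\dots,M-1\}$, with $M\to\infty$. Along a subsequence, $r_M\to r$ and $g_M$ converges pointwise to a square-summable $g$ with $g(n)-g(n+1)=Br^n$. Thus either $g=0$, or $r<1$ and $g\in\mathbb R\phi_r$. Fatou's lemma gives the claim.

Fix $G$ and then $M$ large, and take $y^{(n)}=1+\sigma w_n$ with $\sigma$ small. A law $1+\sigma g$ with loss $O(\sigma^2)$ has residuals $O(\sigma)$, so its loss is
$$(1+O(\sigma))\,\frac{\sigma^2}{2}\sum_{n<M}(g(n)-w_n)^2.$$
Let $\tau$ be the largest loss of the $m$ laws $1+\sigma\phi_{r_j}$. Then $\tau\le(1+\xi)L^\star$, and every fit in $\mathcal R_\tau$ varies by a factor of at most $2$. No fit in $\mathcal R_{(1+\rho)\tau}$ has $r=r_{j+1/2}$, so the $m$ laws lie in distinct islands. ∎

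### A.3 Proof of the Upper Bound in Theorem 1(c)

Implied constants depend only on $b$ and $\Lambda$. By part (a), we may assume $\tau>0$. A constant law can be moved to $A=0$, $\alpha>0$ without changing its predictions, so we consider only positive exponents.

**Coordinates.** Put $a=\alpha\log b$. The log-prediction at rung $n$ can be written as $c+u_n$, where
$$u_n=\log\big(1+(e^P-1)\varphi_n\big),\qquad \varphi_n=\frac{e^{-an}-e^{-a(M-1)}}{1-e^{-a(M-1)}}.$$
Here $P$ is the total drop in the log-prediction. The domain becomes $0\le P\le a(M-1)$ and $0<a\le2\log b$, which is convex in $(c,P,a)$. On $\mathcal R_\tau$, we have $P\le\log\Lambda$.

Let $T_j=2^{-j}M$. A fit has *class* $0$ if $aT_0\le2$, and class $j\ge1$ if $1<aT_j\le2$. Nonempty classes have $T_j\gtrsim1$. For a fixed class, write
$$T=T_j,\qquad\beta=aT,\qquad\omega_n=e^{-n/(4T)},\qquad q=\max(1,\lfloor T/3\rfloor).$$
Then $q\asymp T$, $3q\le M$, $\sum_n\omega_n\lesssim T$, and
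$$\varphi_n=\int_{n/T}^{(M-1)/T}e^{-\beta v}\,dv\Big/\int_0^{(M-1)/T}e^{-\beta v}\,dv.$$

Suppose that $\beta\le3$, and also that $\beta\ge1/2$ if $j\ge1$. The denominator is then $\asymp1$ and has bounded first and second derivatives in $\beta$. Hence $\varphi_n$ and its first two derivatives are $O(\omega_n)$, and $\varphi_n-\varphi_{n+q}\asymp1$ for $n<2q$. For $P\le\log\Lambda$, differentiation gives
$$u_n\asymp P\,\partial_Pu_n\asymp P\varphi_n,\qquad|\partial_P^2u_n|+|\partial_P\partial_\beta u_n|\lesssim\omega_n,\qquad|\partial_\beta^2u_n|\lesssim P\omega_n.\tag{4}$$

**The loss along a segment.** By convexity and (1), for $|e|\le\lambda\bar e$ and $\lambda\in[0,1]$,
$$\ell(z+e)\le\ell(z)+\lambda\big(2\psi(z)\psi(\bar e)+\ell(\bar e)\big).\tag{5}$$
Let $0<\Delta\le\bar P\le\log\Lambda$ and $K\ge1$. Take two fits of $\mathcal R_\tau$ in the above range of $\beta$, with $P\lesssim\bar P$. Suppose that they differ by $O(\Delta/K)$ in $P$ and by $O(\Delta/(\bar PK))$ in $\beta$.

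By (4), the residuals along the segment joining them differ by $O(K^{-2}\Delta\omega_n)$ from the corresponding convex combination $z_n$ of the endpoint residuals. Since $\sum_n\ell(z_n)\le\tau$, (5) and (1) bound the loss on the segment by
$$\tau+O(K^{-2})\Big(\psi(\Delta)\sum_n\psi(z_n)\sqrt{\omega_n}+T\ell(\Delta)\Big).\tag{6}$$
Let $\Gamma$ be a sufficiently large constant. We distinguish two cases.

**Case 1: some fit in $\mathcal R_\tau$ has $T\ell(P)>\Gamma\tau$.** Work in the coordinates of its class, and rescale the data so that it has $c=0$. Define $\Delta>0$ by $q\ell(\Delta)=4\tau$. By (1), $\Delta/P\lesssim\Gamma^{-1/2}$.

Take any other fit in $\mathcal R_\tau$, with coordinates $(c',P',\beta')$. By (1), the difference between the two log-predictions has total loss at most $4\tau$. For some $n<q$, it is therefore at most $\Delta$ in absolute value at all three rungs $n$, $n+q$ and $n+2q$.

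The two successive drops of the first law across these rungs are $\asymp P$, and their ratio is $e^{-\beta q/T}$. Those of the second law differ from them by $O(\Delta)$. Hence $|\beta'-\beta|\lesssim\Delta/P$, which is at most $1/2$ for large $\Gamma$. The first drop then gives $e^{c'}(e^{P'}-1)=e^P-1+O(\Delta)$, and the value at $n$ gives $e^{c'}=1+O(\Delta)$. So $|P'-P|\lesssim\Delta$.

Thus $\mathcal R_\tau$ projects into a $(P,\beta)$-rectangle with sides $O(\Delta)$ and $O(\Delta/P)$. Divide it into $K^2$ equal cells. By Cauchy–Schwarz and $T\ell(\Delta)\lesssim\tau$, the bound (6) is $\tau+O(\tau/K^2)$. For some $K^2\lesssim1/\rho$, any two fits of $\mathcal R_\tau$ in one cell therefore belong to one island.

**Case 2: every fit in $\mathcal R_\tau$ has $T\ell(P)\le\Gamma\tau$.** Each such fit has $\sum_n\ell(u_n)\lesssim\tau$, so the constant log-prediction $c$ has loss $O(\tau)$. Let $c_-$ and $c_+$ be the extreme values of $c$ on $\mathcal R_\tau$, and put $Z_n=\max_\pm|c_\pm-\log y^{(n)}|$. Then $\sum_n\ell(Z_n)\lesssim\tau$. For each nonempty class, define
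$$\tau_j=\Big(T_j^{-1/2}\sum_n\psi(Z_n)\,e^{-n/(8T_j)}\Big)^2.$$
The vectors $\big(T_j^{-1/2}e^{-n/(8T_j)}\big)_n$ have inner products $O(2^{-|i-j|/2})$. Their Gram matrix thus has bounded norm, and
$$\sum_j\tau_j\lesssim\sum_n\ell(Z_n)\lesssim\tau.\tag{7}$$

The constant laws in a sublevel set form a connected set, by convexity in $c$. So at most one island contains a constant law. From every other island, choose a fit of minimum loss. It lies in $\mathcal R_\tau$ and has $P>0$. Decreasing $P$ slightly stays in the island, so
$$\sum_n\ell'\big(u_n+c-\log y^{(n)}\big)\,P\,\partial_Pu_n\le0.$$

If $u_n\ge2Z_n$, the residual is at least $u_n/2$, and by (4) the summand is $\gtrsim\ell(u_n)$. If $u_n<2Z_n$, the summand is at least $-O(u_n\ell'(Z_n))$. In this second case, $z\ell'(z)\le2\ell(z)$ and the concavity of $\psi$ give
$$u_n\ell'(Z_n)\le4\psi(Z_n)\psi(u_n),\qquad \ell(u_n)\le2\psi(Z_n)\psi(u_n).$$
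We also have $u_n\gtrsim P$ for $n<q$, and $u_n\lesssim P\omega_n$ for all $n$. A chosen fit of class $j$ therefore satisfies
$$T_j\ell(P)\lesssim\sum_n\ell(u_n)\lesssim\sum_n\psi(Z_n)\psi(u_n)\lesssim\psi(P)\sqrt{T_j\tau_j}.$$
Hence $T_j\ell(P_j)\lesssim\tau_j$, where $P_j$ is the supremum of $P$ over the chosen fits of class $j$.

Divide the rectangle of class $j$ with $0\le P\le P_j$ into $K^2$ equal cells. Apply (6) with $\Delta=\bar P=P_j$, using $|z_n|\le Z_n+O(P_j\omega_n)$. Two chosen fits in one cell are joined with loss at most $\tau+C'\tau_j/K^2$, for a constant $C'$. Likewise, by (5) with $\lambda=1$, shrinking $P$ to zero keeps the loss at most $\tau+C'\tau_j$.

A class with $C'\tau_j\le\rho\tau$ thus contains no chosen fit, since its island would contain a constant law. Any other class contains at most $\lceil(C'\tau_j/\rho\tau)^{1/2}\rceil^2\le4C'\tau_j/(\rho\tau)$ chosen fits. Summing with (7) gives $O(1/\rho)$ islands. ∎

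### A.4 Proof of Theorem 2(a)

Rescale so that $\underline E=1$. For a function $z$ on the runs, write $\|z\|=(\mathbb E\,\ell(z))^{1/2}$. By (1), this satisfies the triangle inequality.

Write the two fits as $L=u(N)+v(D)$ and $L'=u'(N)+v'(D)$, where each summand is a power law plus a real constant. Put $f=u'-u$ and $g=v'-v$. Since $|L'-L|\le\Lambda|\log L'-\log L|$, we have $\|f+g\|\le2\Lambda\sqrt\tau$.

Let $D'$ be a copy of $D$ independent of $N$. Expanding into means, variances and a covariance shows that, for all functions $p$ and $q$,
$$\gamma\,\mathbb E\big(p(N)-q(D')\big)^2\le\mathbb E\big(p(N)-q(D)\big)^2.\tag{8}$$
To transfer this to the Huber loss, let $\chi_a(x)=\min(\delta,\max(0,x-a))$. For $z=|x-x'|$, the integral $\delta^{-1}\int(\chi_a(x)-\chi_a(x'))^2\,da$ equals $z^2-z^3/(3\delta)$ if $z\le\delta$, and $\delta(z-\delta/3)$ otherwise. It therefore lies between $\ell(z)$ and $2\ell(z)$. Apply (8) to $\chi_a(f)$ and $\chi_a(-g)$, and integrate over $a$:
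$$\mathbb E\,\ell\big(f(N)+g(D')\big)\le\frac2\gamma\|f+g\|^2\le\frac{8\Lambda^2\tau}{\gamma}.$$
The same bound holds for some fixed value of $D'$. Move the corresponding constant $g(D')$ from $v'$ to $u'$. Then $\|f\|\le2\sqrt2\,\Lambda\sqrt{\tau/\gamma}$, and consequently $\|g\|\le(2+2\sqrt2)\Lambda\sqrt{\tau/\gamma}$.

At least one of $u'+v$ and $u+v'$ has constant term at least $1$. Suppose it is the first; the other case is symmetric. Use Lemma 3 to connect $u+v$ to $u'+v$, and then $u'+v$ to $u'+v'$. Every law used has constant term at least $1$, so it lies in $\Theta$. Its logarithm is within $|f|$ of $\log L$ in the first stage, and within $|g|$ of $\log L'$ in the second. Its loss is therefore at most
$$\big(\sqrt\tau+\max(\|f\|,\|g\|)\big)^2\le(3+2\sqrt2)^2\Lambda^2\tau/\gamma\le34\Lambda^2\tau/\gamma.\qquad∎$$

### A.5 Proof of Theorem 2(b)

**Separation of a band.** Put $q=\lfloor(W+1)/2\rfloor$. Cover $\{0,\dots,M\}$ by $H\asymp M/W$ consecutive blocks of size $q$, disjoint except that the last two may overlap. Any pair of indices from equal or adjacent blocks is a run. Draw $j_0$ from the first block and $i_h,j_h$ from block $h$, all uniformly and independently.

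Let $f(N)$ and $g(D)$ have mean zero and variance one, and view them as functions of the indices. Then $f(i_h)-g(j_0)$ is a signed sum of values of $f-g$ on some of the $2H$ runs $(i_l,j_{l-1})$ and $(i_l,j_l)$. Each of these is uniform on a product of two blocks. Every run lies in $O(1)$ such products, and there are $O(Hq^2)$ runs in total. By Cauchy–Schwarz,
$$\mathbb E\big(f(i_h)-g(j_0)\big)^2\lesssim H^2\,\mathbb E\big(f(N)-g(D)\big)^2=2H^2\big(1-\operatorname{Corr}(f,g)\big).$$
Each index occurs in between $W+1$ and $2W+1$ runs, so the average of the left side over $h$ is $\gtrsim\operatorname{Var}f(N)=1$. Hence $\gamma\gtrsim(W/M)^2$.

**The dataset.** Use coordinates $s=i/M$ and $t=j/M$, and let
$$G_1=e^{-s}+e^{-2t},\qquad G_2=e^{-2s}+e^{-t},\qquad y=1+\tfrac\sigma2(G_1+G_2),$$
where $0<\sigma\le1$. The laws $1+\sigma G_1$ and $1+\sigma G_2$ belong to $\Theta$ because $b^M\ge e$. Since $|G_1-G_2|\le|s-t|$, we have $L^\star\le\ell(\sigma W/M)$. Write a general law as $1+\sigma G$, with $G=e_0+B_1e^{-a_1s}+B_2e^{-a_2t}$.

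*Claim.* There is an absolute $c>0$ with the following property. If $W/M\le c$ and the loss is at most $c\,\ell(\sigma)$, then the five parameters of $G$ are all within $0.01$ of those of $G_1$, or all within $0.01$ of those of $G_2$.

Suppose otherwise, and take counterexamples with $W/M\to0$ and loss $o(\ell(\sigma))$. Fix a small $\zeta>0$. By (1), the fraction of runs whose log-residual exceeds $\zeta\sigma$ in absolute value tends to zero. On the other runs, $|G-(G_1+G_2)/2|\le6\zeta$.

For $s\in(0,1)$, each of the squares $[s-\zeta,s]^2$ and $[s,s+\zeta]^2$ contains a fraction of the runs that is bounded away from zero. Each therefore eventually contains a run of the second kind. Since $G$ is nonincreasing in both variables and $\zeta$ is arbitrary, $G(s,s)\to e^{-s}+e^{-2s}$.

We recover the parameters by Prony's method. Let $z_i=e^{-a_i/6}$ and, for $l=1,\dots,4$, let
$$d_l=G\big(\tfrac l6,\tfrac l6\big)-G\big(\tfrac{l+1}6,\tfrac{l+1}6\big)=\sum_{i=1}^2B_i(1-z_i)z_i^l.$$
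The equations $d_{l+2}=(z_1+z_2)d_{l+1}-z_1z_2d_l$, for $l=1,2$, are linear in $z_1+z_2$ and $z_1z_2$. Their determinant $d_1d_3-d_2^2$ has a nonzero limit. Thus $\{a_1,a_2\}\to\{1,2\}$, and then $B_1,B_2\to1$ and $e_0\to0$. This contradiction proves the claim.

**The gap.** At the target $(s,t)=(1,2)$, we have $G_1=0.386\ldots$ and $G_2=0.270\ldots$. Changing each parameter by at most $0.01$ changes these values by less than $0.02$. So no fit with loss at most $c\,\ell(\sigma)$ forecasts $1+\sigma/3$.

By (1), $L^\star\le c\,\ell(\sigma)$, so the claim applies to global minimizers. The dataset is symmetric in $s$ and $t$, so there is one minimizer near $G_1$ and another near $G_2$. Their forecasts lie on opposite sides of $1+\sigma/3$. Both have $E\ge0.99$ and predictions at most $3.03$ on the ladder, which gives $\Lambda=4$.

Finally, $\ell(\sigma)/\ell(\sigma W/M)$ is at least $M/W$ for every $\sigma$, and equals $(M/W)^2$ for $\sigma=\delta$. Decreasing $c$ if necessary, so that the bound on $\gamma$ also holds, completes the proof. ∎
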